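# Parsing the DOP Model in Nearly Quadratic Time per Training Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (1996) parsed the Data-Oriented Parsing (DOP) model in time $O(Tn^3)$, for a training corpus of $T$ nodes and a sentence of $n$ words. Valiant's method replaces the cube by the exponent of matrix multiplication. We show that for large corpora the right exponent is 2. For every $\varepsilon>0$, all inside and outside probabilities of the full model can be computed exactly in $O(Tn^{2+\varepsilon}\log^2T)$ arithmetic operations, plus a polynomial in $n$ and the number of labels. The algorithm rests on a new reduction, in which every product has a factor shared with many other products. For corpora with short sentences and bounded center-embedding, the same exponent holds in floating point, with guaranteed relative error. No parser can lower this exponent, even after polynomial preprocessing of the corpus, unless satisfiability of branching programs has an algorithm exponentially faster than exhaustive search. Both bounds extend to context-free recognition with large grammars.

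## 1 Introduction

Data-Oriented Parsing treats a treebank as its own grammar: any fragment of any training tree may be used in parsing a new sentence (Bod, 1993). There are exponentially many fragments, and the model was at first handled only by sampling. Goodman (1996) replaced the fragments by a probabilistic context-free grammar (PCFG) with eight rules per training node. From its inside and outside probabilities he computed the Maximum Constituents Parse, the tree with the largest expected number of correct constituents. With $g$ labels, he bounded the last step by $O(Tn^2+gn^3)$. The inside and outside passes cost $O(Tn^3)$, since every training node has its own chart to fill.

In this paper we show that filling these charts need cost little more than writing them down. We first reduce the model to equations in which every matrix product has one of $2g$ shared factors. We then solve the equations with rectangular matrix multiplication (Theorem 1). One setting of the algorithm takes
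$$O(Tn^{2.14}\log^2T+gn^3)$$
operations. Other settings bring the first exponent arbitrarily close to 2, at the price of a larger second term. No fragment is discarded, and the training trees may have any size and shape.

Next we turn to the size of the numbers. Exact probabilities are long, and fast matrix multiplication does not in general preserve the relative accuracy of short ones. We use the fact that DOP contains *all* fragments to obtain an accurate floating-point version (Theorem 2). Finally, we construct corpora on which the exponents of both versions are conditionally optimal (Theorem 3). Table 1 summarizes the results.

| Cost measured | Inside-Outside | Valiant, run exactly | This paper | Cannot be lowered to |
|---|---|---|---|---|
| Arithmetic operations, whole chart | $Tn^3$ | $Tn^{\omega}$ | $Tn^{2+\varepsilon}$ | $Tn^{2-\varepsilon}$ (output size) |
| Bit operations, exact | $Tn^4$ | $Tn^{\omega+1}$ | $Tn^{3+\varepsilon}$ | $Tn^{3-\varepsilon}$ (conditional) |
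| Bit operations, small relative error | $Tn^3$ | $Tn^{\omega+1}$ | $Tn^{2+\varepsilon}$ | $Tn^{2-\varepsilon}$ (conditional) |

*Table 1: Costs up to factors $n^{o(1)}$, when $T$ is a sufficiently large power of $n$, depending on $\varepsilon$. The last two rows assume $n^{o(1)}$ labels and training sentences of length $n^{o(1)}$. The last row also assumes bounded center-embedding.*

## 2 Previous Research

A training corpus is a finite list of labelled binary trees, with terminals at the leaves. It has $T$ nodes, which we call addresses, and $g$ distinct labels, terminals included. Its longest sentence has $L$ words. The children of an address $v$ are $v0$ and $v1$, and $|v|$ is the number of nodes at or below $v$.

A *fragment* headed by an internal address $v$ is formed by expanding $v$. Each internal child of an expanded node is then either expanded or left as a substitution site. Let $a_A$ be the number of fragments headed by addresses labelled $A$. Each of them has probability $1/a_A$. As Goodman does, we keep identical fragments from different addresses distinct, which does not change the probability of any parse tree.

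A derivation starts from the symbol $S$ and fills substitution sites with fragments, multiplying their probabilities. The probability of a parse tree is the sum over its derivations, and so is the probability $P(w)$ of a sentence.

Sima'an (1996) showed that finding the most probable parse of a stochastic tree substitution grammar is NP-hard. Our algorithms therefore solve Goodman's problem. They compute $P(w)$ and, for every non-terminal and span, the joint probability of $w$ and that constituent. We call these the *constituent probabilities*. Goodman's dynamic program then finds the Maximum Constituents Parse in $O(gn^2+n^3)$ further steps.

Valiant (1975) reduced context-free recognition to square matrix multiplication, and Benedí and Sánchez (2007) gave a stochastic version. On Goodman's grammar this takes $O(Tn^{\omega+\varepsilon})$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. It is the best earlier bound we know. Lee (2002) showed that subcubic parsers which are linear in the grammar size yield subcubic Boolean matrix multiplication. Abboud et al. (2015) showed that beating Valiant on a fixed grammar would improve clique detection. Neither result says that *each part* of a large grammar must cost $n^\omega$.

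We will use rectangular multiplication. For $\kappa\ge1$, let $\omega(\kappa)$ be the exponent, over the rationals, of multiplying an $s^\kappa\times s$ matrix by an $s\times s$ matrix. Put
$$\sigma(\kappa)=\omega(\kappa)-\kappa+1\ \ge 2 .$$
Lotti and Romani (1983) proved that $\sigma(\kappa)\to2$ as $\kappa\to\infty$. This is all that Table 1 needs.

OpenAI (2026a) recently obtained $\omega\le9/4$, and has announced a matching lower bound (2026b). Uznański (2026) and Amanov et al. (2026) extended the upper bound to $\sigma(\kappa)\le2+1/(4\kappa)$. We use these preprints only for numerical exponents.

Throughout, $\kappa$ and $\varepsilon$ are fixed and $\sigma=\sigma(\kappa)$. By splitting its rows into groups, we can multiply an $m\times s$ matrix by an $s\times s$ matrix in
$$O\big((m+s^\kappa)\,s^{\sigma-1+\varepsilon}\big)\tag{1}$$
operations.

## 3 Reduction of DOP to Anchored Equations

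We first write Goodman's computation in matrix form. To treat inside and outside probabilities alike we double the sentence, a device used in RNA folding by Zuker (1989). Consider the string $w\diamond w$, where $\diamond$ is a new terminal. Its positions are $0,\dots,2n+1$, and we write $i'=i+n+1$. The context of the span $(i,j)$ of $w$ is then the span $(j,i')$. All variables below are strictly upper triangular matrices indexed by positions.

For a terminal $B$, let $E_B[i,j]$ be 1 if the span $(i,j)$ consists of the single symbol $B$, and 0 otherwise. We abbreviate $E_A$ and $F_A$ to $E_v$ and $F_v$ when $A$ is the label of $v$. At a leaf put $Y_v=E_v$, and at the root of a training tree put $G_v=0$. The remaining matrices are defined, for internal $v$ and non-terminal $A$, by
$$I_v=Y_{v0}Y_{v1},\qquad Y_v=E_v+I_v,\qquad E_A=\frac1{a_A}\sum_{v\text{ labelled }A}I_v,\tag{2}$$
$$G_{v0}=Y_{v1}O_v,\quad G_{v1}=O_vY_{v0},\quad O_v=F_v+G_v,\quad F_A=\frac1{a_A}\Big([A{=}S]\,E_\diamond+\sum_{v\text{ labelled }A}G_v\Big).\tag{3}$$

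Here $E_A$ is the inside probability of $A$. The matrix $I_v$ is the inside weight of an expanded copy of $v$, and $Y_v$ also allows $v$ to be a substitution site. An expanded copy of $v$ either heads a fragment, with outside weight $F_v$, or continues its parent's fragment, with outside weight $G_v$.

Up to scaling, these are the entries of Goodman's chart. If $v$ heads $a_v$ fragments, his interior non-terminal for $v$ has inside probability $I_v/a_v$ and outside probability $a_vG_v$. We have $P(w)=E_S[0,n]$. Each constituent of a derivation is expanded at exactly one address, so the constituent probability of $A$ on $(i,j)$ is
$$\sum_{v\text{ labelled }A}I_v[i,j]\;O_v[j,i'].\tag{4}$$

In the products of (2) and (3), both factors depend on the address. We want one factor to depend only on a label. Call the matrices $E_B$ and $F_A$ of the corpus labels *anchors*; there are at most $2g$ of them. A product of two variables is *anchored* if one of them is an anchor. A variable is *closed* if it is defined as an anchored product, or as a sum of closed variables defined earlier.

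**Lemma 1.** *For any variable $X$ and address $u$, each of $XY_u$ and $Y_uX$ can be defined as a closed variable using at most $2|u|$ equations.*

*Proof.* If $u$ is a leaf, then $XY_u=XE_u$. Otherwise apply
$$XY_u=XE_u+(XY_{u0})Y_{u1}\tag{5}$$
recursively. Each node contributes one product and at most one sum. The case of $Y_uX$ is the mirror image. ∎

We call this *applying* $Y_u$ to $X$. For instance, if $u$ is the verb phrase (VP V (NP DET N)), then
$$XY_u=XE_{\rm VP}+(XE_{\rm V})E_{\rm NP}+((XE_{\rm V})E_{\rm DET})E_{\rm N}.$$

Every product in (2) and (3) has a factor $Y_u$, so Lemma 1 already gives a system of size $O(TL)$. The factor $L$ can be removed almost entirely.

**Lemma 2.** *All the $I_v$, and all the $G_v$ at non-roots, can be defined as closed variables using $O(T\log^2T)$ equations.*

*Proof.* We use heavy paths (Sleator and Tarjan, 1983). At each internal address choose a child of largest size, and call the other child light. The chosen edges divide the corpus into paths. A node lies at or below at most $\log_2T$ light children, so the sizes of all light children sum to at most $T\log_2T$.

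Consider a path $v_1,\dots,v_{m+1}$ with $m\ge1$, ending at a leaf. Let $u_t$ be the light child of $v_t$. If it is a left child, put $\mathcal L_t=Y_{u_t}$ and $\mathcal R_t=1$. Otherwise put $\mathcal L_t=1$ and $\mathcal R_t=Y_{u_t}$. Writing the subscript $t$ for $v_t$, we have
$$I_t=\mathcal L_tY_{t+1}\mathcal R_t,\qquad G_{t+1}=\mathcal R_tO_t\mathcal L_t .$$
Lemma 1 defines both with $O(|u_t|)$ equations.

The difficulty lies in the outside weights of the light children. A left light child has $G_{u_t}=Y_{t+1}O_t$, and we cannot afford to apply the large factor $Y_{t+1}$. Instead we find these matrices together. For $1\le s\le t\le m$, let
$$W(s,t)=Y_{t+1}\,\mathcal R_t\mathcal R_{t-1}\cdots\mathcal R_s\,O_s .$$
Then $G_{u_t}=W(t,t)$ whenever $u_t$ is a left child. Since $Y_{m+1}$ is an anchor, $W(1,m)$ can be defined as a closed variable with $O(\sum_t|u_t|)$ equations.

For $s<t$, substituting $Y_t=E_t+\mathcal L_tY_{t+1}\mathcal R_t$ and $O_{s+1}=F_{s+1}+\mathcal R_sO_s\mathcal L_s$ gives
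$$W(s,t-1)=\mathcal L_t\,W(s,t)+E_t\,\big(\mathcal R_{t-1}\cdots\mathcal R_sO_s\big),$$
$$W(s+1,t)=W(s,t)\,\mathcal L_s+\big(Y_{t+1}\mathcal R_t\cdots\mathcal R_{s+1}\big)\,F_{s+1}.$$
If $W(s,t)$ is closed, both right-hand sides are sums of closed variables.

Let $c$ be the midpoint of $[s,t]$, rounded down. Repeating the first identity leads from $W(s,t)$ to $W(s,c)$. Repeating the second leads from $W(s,t)$ to $W(c+1,t)$. The bracketed factors for the first sequence are all obtained by applying $\mathcal R_s,\mathcal R_{s+1},\dots$ in turn to $O_s$. Those for the second are obtained by applying $\mathcal R_t,\mathcal R_{t-1},\dots$ in turn to $Y_{t+1}$. Splitting the interval therefore costs $O(|u_s|+\dots+|u_t|)$ equations.

Recursing on both halves reaches every $W(t,t)$ in $O(\log T)$ levels, each costing $O(\sum_t|u_t|)$. Right light children are handled by the mirror image of this construction, using $O_s\mathcal L_s\cdots\mathcal L_tY_{t+1}$. Summing over the paths proves the lemma. ∎

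We keep the linear equations of (2) and (3), and replace their products by the equations of Lemma 2. We call the result the *anchored system*. It depends only on the corpus, and it can be built in time proportional to its size.

The entry of a closed variable at $(i,j)$ depends only on entries for shorter spans. The closed entries at $(i,j)$ determine the anchors there, and then the $Y_v$ and $O_v$. By induction on span length, the anchored system has a unique solution. The solution of (2) and (3) satisfies it, with the auxiliary variables given their stated values. Thus the reduction is exact.

## 4 Parsing Algorithm

Products that share a factor can be performed together. To form $X_1E,\dots,X_mE$, we stack the $X_t$ into one tall matrix and multiply once. The anchors are themselves unknown, however, so we must work on blocks of the chart that are already complete. Valiant's recursion supplies a suitable order. Figure 1 gives it in the form due to Okhotin (2014). We pad the set of positions to a power of two and call `Solve` on it.

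```
Solve(I):
   if |I| > 1
      split I into halves I1, I2;
      Solve(I1); Solve(I2); Fill(I1, I2);

Fill(I, J):
   if I = {i} and J = {j}
      Finish(i, j);
   else
      split I into I1, I2 and J into J1, J2;
      Fill(I2, J1);
      Mult(I1, I2, J1); Fill(I1, J1);
      Mult(I2, J1, J2); Fill(I2, J2);
      Mult(I1, I2, J2); Mult(I1, J1, J2); Fill(I1, J2);
```
*Figure 1: Order of computation*

Every product variable starts at zero. For each product equation $Z=XX'$, the call `Mult(I,K,J)` adds the block product $X[\mathsf I,\mathsf K]\,X'[\mathsf K,\mathsf J]$ to $Z[\mathsf I,\mathsf J]$. It groups the equations by their anchor and the side on which the anchor stands. For each of these at most $4g$ groups it performs one rectangular multiplication.

The call `Finish(i,j)` evaluates the linear equations at $(i,j)$. It does the closed sums first, then the anchors, and then the $Y_v$ and $O_v$.

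Correctness follows from two conditions that hold whenever `Fill(I,J)` is called:

1. Every cell with both ends in $\mathsf I$, or both ends in $\mathsf J$, is finished.
2. At each cell of $\mathsf I\times\mathsf J$, every product holds exactly the terms whose split point lies strictly between $\mathsf I$ and $\mathsf J$.

They hold for the calls made by `Solve`. Inside `Fill`, each `Mult` reads only finished cells, and the calls to `Mult` preceding a recursive call add exactly the split points that it lacks. By induction, `Fill` finishes all of $\mathsf I\times\mathsf J$, and every product is complete when its cell is finished.

## 5 Timing Analysis

**Theorem 1.** *For every corpus and sentence, the matrices of (2) and (3), and all constituent probabilities, can be computed exactly in*
$$O\big((T\log^2T+g\,n^{\kappa-1})\;n^{\sigma(\kappa)+\varepsilon}\big)$$
*arithmetic operations. The numbers involved have $O(n\log(TD))$ bits, where $D$ is the least common multiple of the $a_A$.*

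*Proof.* Consider a call to `Mult` on blocks of side $s$. A group of $m$ equations requires an $ms\times s$ by $s\times s$ product, or its transpose. By (1) this costs $O((m+s^{\kappa-1})s^{\sigma+\varepsilon})$. The whole call therefore costs $O((T\log^2T+gs^{\kappa-1})s^{\sigma+\varepsilon})$.

`Fill` is called at most once on each pair of blocks, so there are $O((n/s)^2)$ calls to `Mult` of side $s$. Since $\sigma+\varepsilon>2$, the sum over powers of two is dominated by the largest $s$. The calls to `Finish` and the sums (4) add $O(Tn^2\log^2T)$.

To work with integers, multiply the terminal matrices, including $E_\diamond$, by $D^2$. This scales every entry at $(i,j)$ by $D^{2(j-i)}$. By induction on span length, every entry is then a multiple of $D$ and every closed entry is a multiple of $D^2$. The divisions by $a_A$ are therefore exact.

Before scaling, an entry of $E$, $F$, $Y$ or $O$ on a span of length $\ell$ is a sum over $T^{O(\ell)}$ partial derivations, each of weight at most 1. Every other nonzero variable equals a product of these matrices, and a span can be divided in at most $2^\ell$ ways. This gives the bound on the number of bits. A fixed bilinear multiplication algorithm, applied recursively with denominators cleared, adds only $O(\log n)$ bits. ∎

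By the theorem of Lotti and Romani, for every $\varepsilon>0$ there is a constant $c$ such that the cost is
$$O(Tn^{2+\varepsilon}\log^2T+gn^c).$$
The bound $\sigma(\kappa)\le2+1/(4\kappa)$ gives $c=O(1/\varepsilon)$. With $\kappa=1.86$ it gives the figure quoted in the introduction. When $g$ and $L$ are $n^{o(1)}$ and $T$ is polynomial in $n$, the inequality $a_A\le T2^L$ shows that the numbers have $n^{1+o(1)}$ bits. This gives the second row of Table 1.

The algorithm also applies to ordinary grammars. Take a context-free grammar of total size $|G|$ with $g$ symbols, in which each right-hand side is a single terminal or has at least two symbols. Compute each right-hand side from left to right, as the dotted rules of Earley (1970) do. Every product is then anchored. For recognition we replace each positive entry by 1 when its cell is finished, so the numbers stay short. The running time is $O(|G|n^{2+\varepsilon}+gn^c)$.

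## 6 Parsing in Floating Point

Chart entries can differ by factors exponential in $n$. Fast multiplication subtracts, so rounding errors in large entries can destroy small ones. In this section we show how to avoid this.

A downward path in a tree *turns* where a step to a left child is followed by a step to a right child, or the reverse. Let $r$ be the largest number of turns on any path in the corpus. It measures center-embedding: left-branching and right-branching chains of any length contribute at most one turn. The parses of the test sentence are not restricted.

**Theorem 2.** *For $0<\eta<1$, the probability $P(w)$ and all constituent probabilities can be computed to relative error $\eta$ in*
$$O\big((TL+g^{r+3}n^{\kappa})\;n^{\sigma(\kappa)+\varepsilon}\big)$$
*operations on numbers of $O\big((r+1)(L+\log T)+\log(n/\eta)\big)$ bits.*

Taking $\eta=1/(4n)$ yields a tree whose expected number of correct constituents is within $1/2$ of the maximum.

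We use the system of size $O(TL)$ obtained by applying Lemma 1 to every product of (2) and (3). Consider one such product $XY_u$, where $X$ is $Y_x$ or $O_x$ for some address $x$. Products $Y_uX$ are treated symmetrically.

For a node $z$ at or below $u$, consider the children hanging off the path from $u$ to $z$. Let $\mathcal L(z)$ be the product of the matrices $Y$ of those on the left, in sentence order. Let $\mathcal R(z)$ be the corresponding product for those on the right. The expansion (5) contains one product equation for $z$. It multiplies $X_z=X\mathcal L(z)$ by the anchor $E_z$.

We place two product equations in the same *class* if they agree in the following respects:

- the side of the anchor, the label of $x$, and whether $X$ is a $Y$ or an $O$;
- the direction of the first step from $u$ to $z$, or the absence of any step;
- the sequence of labels at $u$, at the turning points, and at $z$.

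There are $O(g^{r+3})$ classes. The next lemma says that any operand in a class could stand in for any other without greatly increasing the result. Put $a=\max_Aa_A$. Matrix inequalities are entrywise.

**Lemma 3.** *If the equations given by $(X,u,z)$ and $(X',u',z')$ are in the same class, then*
$$X'_{z'}\,E_z\,\mathcal R(z)\ \le\ 2a^{r+2}\,XY_u .$$

*Proof.* Equations (2) and (3) give $I_v\le aE_v$ and $G_v\le aF_v$. This is where we use the fact that every internal address heads fragments. It follows that $E_v\le Y_v\le2aE_v$ and $F_v\le O_v\le2aF_v$. Hence $X'\le2aX$.

Cut the two paths at their turning points. They consist of the same number of straight runs, at most $r+1$, with matching directions and end labels. Consider a run in either path, from an address $v$ labelled $A$ down to an address labelled $B$. Let $M$ be the product of the matrices $Y$ hanging off it. If the run goes right, they all hang on the left, and $ME_B\le I_v\le aE_A$. If it goes left, then $E_BM\le aE_A$.

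The factor $\mathcal L(z')$ comes from the rightward runs of the second path, and $\mathcal R(z)$ from the leftward runs of the first. Absorbing the runs one at a time from the bottom gives
$$\mathcal L(z')E_z\mathcal R(z)\le a^{r+1}E_u\le a^{r+1}Y_u .$$
Multiplying by $X'\le2aX$ completes the proof. ∎

*Proof of Theorem 2.* We store numbers with $\beta$-bit mantissas and always round down. A tilde marks a computed value.

The call `Mult(I,K,J)`, on blocks of side $s$, now treats each class and each row $i\in\mathsf I$ separately. Let $E$ be the anchor of the class. For $k\in\mathsf K$, let $\xi_k$ be the largest value of $\tilde X_z[i,k]$ in the class, rounded up to a power of two. For $j\in\mathsf J$, let $\zeta_j$ be $\max_k\xi_k\tilde E[k,j]$, rounded up in the same way. We skip indices at which a maximum is zero. The numbers
$$\tilde X_z[i,k]/\xi_k\qquad\text{and}\qquad\xi_k\tilde E[k,j]/\zeta_j$$
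lie in $[0,1]$. We truncate them to $\beta$ binary places and multiply the two resulting matrices exactly. Then we multiply column $j$ by $\zeta_j$.

For a class of $m$ equations these are $s$ products of shape $m\times s$ by $s\times s$. By (1) they cost $O((m+s^\kappa)s^{\sigma+\varepsilon})$. Summing as in Theorem 1 gives the stated number of operations.

No computed chart entry exceeds its true value, so we need only bound the shortfalls. Truncation costs at most $2s2^{-\beta}\zeta_j$ in one call. Moreover, $\zeta_j$ is at most four times a single term $X'_{z'}[i,k]E[k,j]$ of the class, with $k\in\mathsf K$. The calls contributing to one cell have disjoint sets $\mathsf K$.

Thus there is a $\delta=O((T+n)2^{-\beta})$ with two properties. Each linear equation loses at most $\delta$ times its true value. The product and the sum that (5) performs for $z$ together lose at most
$$\Delta_z=\delta\sum_{\text{class of }z}X'_{z'}E_z+\delta\,X_zY_z .$$
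In both cases the loss is measured against exact arithmetic on the computed operands.

Let $\hat Y_u\le Y_u$ be the value of $Y_u$ obtained by exact arithmetic from the computed anchors. In (5), a loss at $z$ reaches the output multiplied on the right by the matrices $\hat Y$ hanging to the right of the path. By induction on $u$, the computed value of $XY_u$ is therefore at least
$$\tilde X\hat Y_u-\sum_z\Delta_z\mathcal R(z).$$
There are fewer than $2L$ nodes $z$, and a class has $O(TL)$ members. Also $X_zY_z\mathcal R(z)\le XY_u$. Lemma 3 then bounds the subtracted sum by $\frac\theta2XY_u$, for some $\theta=O(\delta TL^2a^{r+2})$. We take $\theta\ge4\delta$.

We claim that every entry of (2) and (3) on a span of length $\ell$ has relative error at most $(2\ell-1)\theta$. Expand $\tilde X\hat Y_u$ into monomials. Each has at least two factors, on shorter spans whose lengths sum to $\ell$. By induction its relative error is at most $(2\ell-2)\theta$. The subtracted sum adds at most $\theta/2$. Forming the anchors, and then the $Y_v$ and $O_v$, adds at most $2\delta\le\theta/2$. This proves the claim.

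Finally, choose $\beta$ so that $\theta$ is a small constant times $\eta/n$. The sums (4) then have relative error at most $\eta$. Since $a\le T2^L$, this $\beta$ is within the stated bound. Nonzero values have magnitude $2^{\pm O(n\beta)}$, so their exponents also fit. ∎

## 7 Analysis of a Hard Corpus

The chart has order $Tn^2$ entries, so a parser that writes it out cannot do much better than Theorem 1. One might still hope to find the parse without the chart, by pruning, sampling or indexing the corpus. We now give evidence that this is impossible in the worst case.

A *nondeterministic branching program* on $N$ Boolean variables has $q$ states and $d$ steps, with $q,d\ge2$. Each step reads a specified variable and lists the permitted transitions for each of its values. The program is satisfiable if some assignment permits a run from state 0 to state 1.

Abboud et al. (2016) proposed basing lower bounds on the assumption that this problem has no algorithm exponentially faster than exhaustive search. They explain that such an algorithm would imply circuit lower bounds far beyond those known. We need the assumption only in a weak form, for programs with $qd=2^{o(N)}$. We do not assume the Exponential Time Hypothesis. Its announced refutation (OpenAI, 2026c) concerns formulas of bounded clause width.

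**Theorem 3.** *Fix $\tau\ge3$ and $0<\varepsilon<1$. Consider instances with $T=n^{\tau+o(1)}$, $g\le n^{o(1)}$, $L\le n^{o(1)}$ and $r\le2$. Suppose that a parser, after preprocessing the corpus in polynomial time, can do either of the following.*

*(a) In time $O(Tn^{2-\varepsilon})$, perform any one of three tasks: estimate $P(w)$ within a factor of 2; find the most probable parse; or find a tree whose expected number of correct constituents is within $1/2$ of the maximum.*

*(b) In time $O(Tn^{3-\varepsilon})$, compute $P(w)$ exactly.*

*Then for some $\delta>0$, satisfiability of nondeterministic branching programs with $qd=2^{o(N)}$ can be decided in time $O(2^{(1-\delta)N})$.*

Time is measured on a random access machine with words of logarithmic length. Because $\tau$ is arbitrary, part (a) covers every bound of the form $Tn^{2-\varepsilon}+(gn)^{O(1)}$ or $T^{1-\varepsilon}(gn)^{O(1)}$.

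The proof divides the variables into groups and lists their assignments, following Williams (2005). It stores data in rules that match marked positions of the sentence, as Lee (2002) does. Its consistency checks use the sets of Behrend (1946). Such sets were used to force unique paths by Ruzsa and Szemerédi (1978), and to force equal weights by Abboud et al. (2014).

### Choosing the probabilities

We cannot assign fragment probabilities freely, since they must be read off a corpus. We can, however, control the totals $a_A$.

A *template* is a binary tree whose leaves may be terminals or non-terminals. Given a list of templates, complete each to a training tree by giving every non-terminal leaf two children labelled with a new terminal $\#$. For each non-terminal $A$, choose a target for $a_A$ that exceeds the total number of fragments so far.

We make up the deficit with one more tree. Its root is $A$, its other internal nodes have a new label $J$, and its leaves are all $\#$. A node with two leaves heads one fragment. If a tree's root heads $f$ fragments, place a new root above it, with that tree as right child. The new root heads $f+1$ fragments if its left child is a leaf, and $2f+2$ if its left child is a node with two leaves. Any positive deficit $f$ is reached in $O(1+\log f)$ such steps.

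The label $J$ derives only strings of $\#$. A derivation of a sentence without $\#$ therefore uses only fragments of the templates, and these have the chosen probabilities.

### The sentence and the templates

Let $m=\lceil2^{\rho N}\rceil$, for a small constant $\rho>0$ chosen below. Then $qd=m^{o(1)}$. We need a set $V\subseteq\{0,\dots,m-1\}$ of size $m^{1-o(1)}$ whose elements satisfy
$$v_1+\dots+v_d=dv\quad\Longrightarrow\quad v_1=\dots=v_d=v.\tag{6}$$

Behrend's construction provides one. Put $j=\lceil\sqrt{\log m/\log 2d}\,\rceil$ and $R=\lfloor m^{1/j}/d\rfloor$. Take the $j$-digit numbers in base $dR$ whose digits are below $R$, and keep those with the most common sum of squared digits. At least $R^j/(jR^2)=m^{1-o(1)}$ remain. Sums of $d$ of them have no carries, so (6) follows from the strict convexity of the ball.

In case (a) let $V'$ consist of one element of $V$, and put $\gamma=2$. In case (b) let $V'=V$, and put $\gamma=3$. A *triple* is a tuple $(x,v,u)$ with $0\le x<m$, $v\in V$ and $u\in V'$. There are $m^{\gamma-o(1)}$ triples.

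Divide the variables of the program into three groups:

- There are $\lceil\tau\log_2m\rceil$ *corpus variables*.
- There are $\lfloor\log_2(m|V||V'|)\rfloor$ *span variables*. Fix a map $\varphi$ from the triples onto their assignments.
- The rest are *sentence variables*.

We build one corpus, and one sentence for each assignment to the sentence variables.

A sentence consists of $***$ followed by consecutively numbered *sites*. The sites form layers $0,\dots,d$, each with $\Lambda=(d+1)mq+m$ sites. Site $p$ is the string
$$\mu_p\ \mu_p\ e_p\ *\ *.$$
The marker $\mu_p$ is the fixed-length binary numeral for $p$, enclosed in brackets. All sites have the same length $\lambda$. If $p$ is in layer $\ell-1$ and step $\ell$ reads a sentence variable, the bit $e_p$ is the value of that variable. Otherwise $e_p=0$. For $0\le y<(d+1)m$ and a state $0\le s<q$, write $p(\ell,y,s)=\ell\Lambda+qy+s$.

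All templates are right-branching, and we give each by its root and frontier.

1. $S\to*\ \mathit{Yes}$, $\quad S\to*\ \mathit{No}$, $\quad\mathit{No}\to*\ Z$.
2. $Z\to t\,Z$, $\quad Z\to t\,t'$, $\quad U\to t\,U$, $\quad U\to t\,t'$, for all terminals $t,t'$ other than $\#$.
3. $\mathit{Yes}\to Z\ \mu_{p(0,x,0)}\ C\ \mu_{p(d,\,x+dv,\,1)}\ Z$, for $0\le x<m$ and $v\in V$.
4. $C\to X_{b_1}\cdots X_{b_d}$, once for each assignment to the corpus variables. Here $b_\ell$ is the value read at step $\ell$ if that step reads a corpus variable, and 0 otherwise.
5. $X_b\to\mu_p\ e\ U\ \mu_{p+u+1}\,\mu_{p+u+1}\ Z\ \mu_{p'}$, where
$$p=p(\ell-1,\ x+(\ell-1)v,\ s),\qquad p'=p(\ell,\ x+\ell v,\ s').$$

A template of type 5 is included for each step $\ell$, triple $(x,v,u)$, pair of bits $b,e$, and transition $s\to s'$ that the step permits. The value read by the step is taken to be $b$ for a corpus variable, $e$ for a sentence variable, and the value in $\varphi(x,v,u)$ for a span variable. The $m$ spare sites in each layer ensure that $p+u+1<p'$.

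In templates of types 3, 4 and 5, each internal node below the root gets a label that records only the type and its depth. We call these *spine* labels. A *cut* is a substitution at a spine label. Cuts let DOP splice different templates together, and we will make them improbable.

**Lemma 4.** *The sentence has a derivation through $\mathit{Yes}$ with no cuts, and with exactly $d(1+\lambda u)$ nodes labelled $U$ for some $u\in V'$, if and only if its assignment extends to a satisfying assignment. In case (a), every derivation through $\mathit{Yes}$ with no cuts has this number of nodes labelled $U$.*

*Proof.* A derivation through $\mathit{Yes}$ with no cuts uses one whole template of type 3, one of type 4, and $d$ of type 5. Two markers are adjacent in the sentence only within a site. Consecutive templates therefore agree on the site at which they meet. It follows that the $\ell$-th template of type 5 belongs to step $\ell$, and that the states form a run from 0 to 1.

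Let that template have triple $(x_\ell,v_\ell,u_\ell)$, and let the template of type 3 have parameters $x,v$. The middle coordinate of the site starts at $x$, grows by $v_\ell$ at step $\ell$, and ends at $x+dv$. By (6), every $v_\ell$ equals $v$. Hence every $x_\ell$ equals $x$.

The chain of $U$ nodes at step $\ell$ covers $2+\lambda u_\ell$ symbols, and so has $1+\lambda u_\ell$ nodes. By (6), the total is $d(1+\lambda u)$ exactly when every $u_\ell$ equals $u$. In case (a) this is automatic. When it holds, all steps read the same assignment $\varphi(x,v,u)$ to the span variables, and the run is an accepting run of the program.

Conversely, take an accepting run and a triple that $\varphi$ maps to its span assignment. These select templates that fit the sentence. Every gap left for $Z$ or $U$ has at least two symbols, and can be filled by templates of type 2. ∎

### The probabilities of the derivations

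Since spine labels record type and depth, every parse through $\mathit{Yes}$ has the same number $h$ of spine nodes, whether or not its derivation has cuts. It also has $2d+2$ chains of $Z$ or $U$ nodes. Each internal node without a spine label heads a fragment, because its label occurs in templates only at roots and leaves.

Such a derivation is determined by its cuts, its chain lengths, and the template used for each fragment headed by $\mathit{Yes}$, $C$, $X_b$ or a spine label. If there are $M$ templates, the number of these derivations is at most
$$\Gamma=2^h\,n^{2d+2}\,M^{h+d+2}.$$

Let $Q$ be the least power of two that exceeds both $10^4\Gamma$ and the number of fragments of the completed templates. Set $a_{\mathit{No}}=100Q$ and $a_{\mathit{Yes}}=Q^{h+1}$. In case (b) set $a_U=Q^{h+2}$. Set every other target to $Q$.

A parse has $n-1$ internal nodes, and we measure probabilities in units of $Q^{-(n-1)}$. There is exactly one derivation through $\mathit{No}$, and its probability is $1/100$. A derivation through $\mathit{Yes}$ with $c$ cuts and $\nu$ nodes labelled $U$ has probability
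$$Q^{-c}\ \text{ in case (a)},\qquad Q^{-c-(h+1)\nu}\ \text{ in case (b)}.$$

Consider case (a). By Lemma 4, the derivations through $\mathit{Yes}$ have total probability at least 1 if the assignment extends, and at most $10^{-4}$ if it does not. An estimate of $P(w)$ distinguishes these possibilities, and so does the most probable parse.

For the third task, observe that the span $(1,n)$ is a constituent of every parse. It carries the correct answer as its label with conditional probability at least $100/101$. Suppose a tree has this span with another label. Relabelling it gains more than $0.98$ expected constituents.

Suppose instead that a tree lacks the span. Detach its first symbol and reattach it at the root. This destroys only constituents crossing $(1,n)$, which have probability zero, and it creates the span $(1,n)$, which we label correctly. The gain again exceeds $0.98$. Every tree within $1/2$ of the optimum therefore displays the answer.

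In case (b), subtract $1/100$ from the exact value of $P(w)$ and write the remainder in base $Q$. There are no carries, since $\Gamma<Q$. The exponent $c+(h+1)\nu$ determines both $c$ and $\nu$, since $c\le h$. Each digit therefore counts the derivations with given $c$ and $\nu$. By Lemma 4, it suffices to inspect the digits with $c=0$ and $\nu=d(1+\lambda u)$, for $u\in V$.

### The cost of the reduction

The sentences have length $n=m^{1+o(1)}$. There are $m^{\tau+o(1)}$ templates of type 4 and at most $m^{3+o(1)}$ others, each of size $m^{o(1)}$. Both $h$ and $\log Q$ are $m^{o(1)}$, so the trees added to adjust the totals also have size $m^{o(1)}$. Every training tree is a right-branching chain whose left children are leaves or nodes with two leaves. Thus $r\le2$, and the instances are of the kind stated in the theorem.

Choose $\rho$ so that $(\tau+3)\rho<1$, and so that building and preprocessing the corpus take time $O(2^{N/2})$. There are $2^N/m^{\tau+\gamma-o(1)}$ sentences. Each is built, parsed and decoded in time $m^{\tau+\gamma-\varepsilon+o(1)}$. The total time is
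$$O(2^{N/2})+2^{N}m^{-\varepsilon+o(1)},$$
which proves Theorem 3. ∎

If we delete $\mathit{No}$ and read the templates as flat rules, we obtain a context-free grammar with seven non-terminals and five terminals. In case (a) it generates the sentence exactly when the assignment extends. Recognition in time $O(|G|n^{2-\varepsilon})+(gn)^{O(1)}$ would therefore have the same consequence for satisfiability. The exponent 2 in the recognition bound of Section 5 is thus also conditionally optimal.

## 8 Conclusion

Goodman's grammar has many non-terminals, but they interact only through the few labels of the corpus. We have used this structure to reduce the cost per training node from $n^3$, or $n^\omega$, to $n^{2+\varepsilon}$ arithmetic operations, up to logarithmic factors. For corpora with few labels, short sentences and bounded center-embedding, we have also determined the exponents in bit operations, assuming that satisfiability of branching programs is hard. They are 3 for exact probabilities and 2 for accurate ones.

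These results are asymptotic. The rectangular multiplication algorithms have large constants, and we make no claim about speed on existing treebanks. Two questions remain open. We do not know whether the floating-point bound holds without a limit on center-embedding. Nor do we know whether the exponent 2 can be reached when $T$ is one fixed power of $n$, rather than approached as that power grows.
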